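# Learning Balanced Social Circles from Incomplete Multi-View Graphs of Bounded Information: Exact List Sizes and Reflection Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Social circles are usually detected from graphs in which an unobserved link looks the same as an absent one. This paper asks how much ambiguity remains for the best possible method. Each alter joins one of $k$ circles uniformly at random. In each view, every pair has its own two unknown link rates, and sharing a circle raises the rate by a factor of at least $\lambda>1$. We assume that the pooled graph is well connected, that average degrees are large, and that in each view the endpoints of a random link have mutual information at most a fixed number $J$.

Under these assumptions we determine exactly how many candidate clusterings are needed to include an almost correct one, for all but countably many values of $J$. A polynomial-time algorithm with non-explicit constants attains this number. For $k\ge3$ it is $\lfloor J/I_k(\lambda)\rfloor$, with $I_k$ explicit. For $k=2$ it is exponential in $J$: the competing clusterings are cut out by the mirrors of a finite reflection group, and the answer is the largest number of mirrors that the information budget allows. The formulas extend to views with different $\lambda$ and $J$.

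## 1 Introduction

Users of online social networks keep relatives, colleagues and classmates in one list of contacts. These contacts, called alters, form the user's ego-net. Sorting them into social circles is a basic task behind content filtering and privacy control [2].

Lan, Yang, Li, Luo and Huan [1] proposed detecting circles from several views of an ego-net, such as friendships, replies and re-tweets. They relied on a *cluster assumption*: sharing a circle makes two alters more similar in the views. They also stressed that views are incomplete, so that a zero may stand for a link that was never observed. They bounded the resulting bias of spectral clustering, assuming that it solves the normalized cut problem exactly.

Their bound concerns one method. It leaves open a more basic question: *if we trust the cluster assumption, but know neither the link rates nor which entries are missing, what can any method learn about the circles?*

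We study this question with two unknown parameters for every pair in every view. The circles then need not correspond to eigenvectors of the graph, and no threshold separates the rates inside circles from those between circles. Different clusterings may even explain the data equally well. The natural goal is therefore a shortest list of candidates that contains the truth.

Our contributions concern equally likely, disjoint circles, a well-connected pooled graph, and views of bounded mutual information. They are as follows.

- We describe the clusterings that can explain the same views. For three or more circles they are statistically independent. For two circles they come from a finite reflection group, although the model assumes no geometry.
- We deduce the optimal list size and attain it in polynomial time, once the average degrees exceed a non-explicit constant.
- We prove a matching lower bound for every method.

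Section 2 gives the setting and Section 3 introduces competing explanations. Section 4 contains the results and their proofs. Related work, discussions and the conclusion follow in Sections 5, 6 and 7.

## 2 Notations and Problem Settings

Write $[n]=\{1,\dots,n\}$. Logarithms are natural, $H$ is entropy and $\mathrm{KL}$ is relative entropy. For a probability measure $M$ on pairs, $I(M)$ is the mutual information of its two coordinates. The cut norm of a signed measure is $\|M\|_\square=\sup_{S,S'}|M(S\times S')|$. It is unchanged if sets are replaced by $[0,1]$-valued test functions.

Fix the number of circles $k\ge2$, the number of views $T$, and constants $\lambda_t>1$, $J_t<\infty$ and $\gamma>0$. All other constants may depend on these.

An *instance* on $n$ alters consists of symmetric matrices $a^{(t)},b^{(t)}\in[0,1]^{n\times n}$ with zero diagonal, for $t\in[T]$. Once they are fixed, circles $z_1,\dots,z_n$ are drawn independently and uniformly from $[k]$. We observe symmetric matrices $\tilde K^{(t)}$ with entries in $[0,1]$. Given $z$, the entries above the diagonal of each view are independent, and

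$$\mathbb E[\tilde K^{(t)}_{ij}\mid z]=\begin{cases}a^{(t)}_{ij}&\text{if }z_i=z_j,\\ b^{(t)}_{ij}&\text{otherwise.}\end{cases}$$

Different views may be dependent. Incompleteness is part of this model: keeping an entry with an unknown probability $\Omega^{(t)}_{ij}$, and recording zero otherwise, multiplies both means by $\Omega^{(t)}_{ij}$.

Let $N_t=\mathbb E\sum_{i,j}\tilde K^{(t)}_{ij}$. A random link of view $t$ is described by the probability measure $M_t$ on $([n]\times[k])^2$ that gives $((i,c),(j,c'))$ mass $a^{(t)}_{ij}/(k^2N_t)$ if $c=c'$, and $b^{(t)}_{ij}/(k^2N_t)$ otherwise. Let $\bar M=T^{-1}\sum_tM_t$ and let $\pi$ be its marginal. We identify $S\subseteq[n]$ with $S\times[k]$, so $\pi_i$ is the share of links at alter $i$. We assume:

- **(A1) Cluster assumption.** $a^{(t)}_{ij}\ge\lambda_tb^{(t)}_{ij}$ for all $i,j,t$.
- **(A2) Pooled connectivity.** $\bar M(S\times S^c)\ge\gamma\,\pi(S)\pi(S^c)$ for all $S\subseteq[n]$.
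- **(A3) Bounded information.** $I(M_t)\le J_t$ for all $t$.
- **(A4) Average degree.** $N_t\ge dn$ for all $t$.

A single view may be disconnected or miss alters altogether, and no bound is placed on the ratio of degrees. Assumption (A3) limits how unevenly the links are spread. For example, if the average entry of $\mathbb E\tilde K^{(t)}$ is at least $\omega\max_{ij}a^{(t)}_{ij}$, then $I(M_t)\le\mathrm{KL}(M_t\|\text{uniform})\le\log(1/\omega)$.

The error of a labeling $y$ is

$$\mathrm{err}(y,z)=\min_\tau\sum_i\pi_i\,\mathbf 1\{y_i\ne\tau(z_i)\},$$

where $\tau$ ranges over permutations of $[k]$. We use the same definition on other probability spaces. The task is to output a short list that contains a labeling of small error.

## 3 Multiple Explanations of the Ego-Net Structure

### 3.1 A Motivating Example

Give each alter $L$ independent uniform attributes in $[k]$, and let each shared attribute multiply the link rate by $\lambda$. Any attribute could be the circle, with the others governing which links are observed. This produces $L$ explanations at an information cost linear in $L$.

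For two circles there is a cheaper construction. Place the alters uniformly on a cycle with $2m$ positions, and link them at rate $\lambda^{-\text{distance}}$. Fold the cycle along any of the $m$ diameters that avoid the positions. The side of an alter is independent of its folded position. Given two folded positions, lying on the same side raises the rate by a factor of at least $\lambda$. This produces $m$ explanations at a cost of at most $\log(2m)$.

### 3.2 Systems and Explanations

A *system* is a probability space $(\Xi,\pi)$ with $T$ symmetric probability measures $M_t$ on $\Xi^2$. They have densities $W_t$ with respect to $\pi\otimes\pi$, and their average $\bar M$ has marginal $\pi$. In particular, the marginal of each $M_t$ is at most $T\pi$.

A labeling $y:\Xi\to[k]$ is an *explanation* if there is a random variable $\xi$ on $\Xi$ with the following properties.

- **(E1)** Under $\pi$, the label $y$ is uniform and independent of $\xi$.
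- **(E2)** $W_t(x,x')$ equals $a_t(\xi(x),\xi(x'))$ when $y(x)=y(x')$ and $b_t(\xi(x),\xi(x'))$ otherwise, where $a_t\ge\lambda_tb_t$.
- **(E3)** $\bar M(S\times S^c)\ge\gamma\,\pi(S)\pi(S^c)$ for every event $S$ determined by $\xi$.

We identify explanations that define the same partition almost everywhere. A *model* is a system on a finite set $\mathcal X\times[k]$, with $I(M_t)\le J_t$, whose coordinates $(\xi,y)$ satisfy (E1)–(E3). An instance satisfying (A1)–(A3) gives a model with $\mathcal X=[n]$.

## 4 Clustering on an Incomplete Multi-View Ego-Net

### 4.1 Finite Reflection Groups: A Revisit

For a unit vector $\alpha$, let $s_\alpha u=u-2\langle\alpha,u\rangle\alpha$ be the reflection in the mirror $\alpha^\perp$. We use three standard facts [13, 14].

**(F1)** Let $\Phi$ be a finite set of unit vectors with $s_\alpha\Phi=\Phi$ for all $\alpha\in\Phi$. The $s_\alpha$ generate a finite group $\Gamma$ with exactly $R(\Gamma)=|\Phi|/2$ reflections. The mirrors cut space into chambers, which $\Gamma$ permutes simply transitively.

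**(F2)** Fix a chamber $C$, and let $\ell(w)$ count the mirrors separating $C$ from $wC$. For a reflection $r$, we have $\ell(rw)>\ell(w)$ exactly when its mirror does not separate these chambers. The Bruhat order is generated by the relations $w<rw$ with $\ell(rw)=\ell(w)+1$. The reflections $s$ of length one generate $\Gamma$. For each of them, the maps $w\mapsto\min(w,ws)$ and $w\mapsto\max(w,ws)$ preserve the order, by the lifting property [14, Proposition 2.2.7].

**(F3)** There are integers $m_i\ge2$, the degrees of $\Gamma$, such that
$$\sum_wq^{\ell(w)}=\prod_i(1+q+\dots+q^{m_i-1}),\qquad R(\Gamma)=\sum_i(m_i-1).$$

Let $\nu_q(w)\propto q^{\ell(w)}$ be the Mallows distribution on $\Gamma$, and define

$$\kappa(\Gamma,\lambda)=\mathrm{KL}(\nu_{1/\lambda}\,\|\,\text{uniform})=\sum_ih_\lambda(m_i).\tag{1}$$

Here $h_\lambda(m)$ is the relative entropy, with respect to the uniform law, of the law proportional to $\lambda^{-j}$ on $\{0,\dots,m-1\}$. The second equality follows from (F3). Note that $\kappa$ is additive over products of groups.

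**Lemma 1.** *Let $p$ be a distribution on $\Gamma$ with $p(w)\ge\lambda p(rw)$ whenever $r$ is a reflection and $\ell(rw)>\ell(w)$. Then $\log|\Gamma|-H(p)\ge\kappa(\Gamma,\lambda)$.*

*Proof.* Consider the Markov chain that picks a uniform $s$ of length one, then moves from $w$ to $\max(w,ws)$ with probability $q/(1+q)$ and to $\min(w,ws)$ otherwise. It converges to $\nu_q$. By (F2), the chains for $q<q'$ can be coupled to remain ordered. Hence $\mathbb E_{\nu_q}f$ is nonincreasing in $q$ for every $f$ that is nonincreasing in the Bruhat order.

Put $\nu=\nu_{1/\lambda}$. By hypothesis, $f=p/\nu$ is such a function. Differentiating at $q=1/\lambda$ gives $\mathrm{Cov}_\nu(f,\ell)\le0$, that is, $\mathbb E_p\ell\le\mathbb E_\nu\ell$. Since $-\log\nu$ is an increasing affine function of $\ell$, we get $H(p)\le-\mathbb E_p\log\nu\le H(\nu)$. ∎

### 4.2 The Optimal List Size and its Implications

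Let $I_k(\lambda)$ be the relative entropy of $(\lambda,1,\dots,1)/(\lambda+k-1)$ with respect to the uniform law on $[k]$. Define

$$L^*=\begin{cases}\displaystyle\min_t\,\lfloor J_t/I_k(\lambda_t)\rfloor,&k\ge3,\\[2mm] \max\{R(\Gamma):\ \kappa(\Gamma,\lambda_t)\le J_t\text{ for all }t\},&k=2,\end{cases}\tag{2}$$

where $\Gamma$ ranges over finite reflection groups. We assume $L^*\ge1$, since otherwise Theorem 2 below shows that no instance exists.

**Theorem 1.**

*(a) For every $\varepsilon>0$ there are a constant $d_0$ and a polynomial-time algorithm with the following property. On every instance satisfying (A1)–(A4) with $d\ge d_0$, it outputs at most $L^*$ labelings, and with probability at least $1-\varepsilon$ one of them has error at most $\varepsilon$.*

*(b) There are $\varepsilon_0,\gamma_0>0$ such that the following holds for $\gamma\le\gamma_0$ and any $J'_t>J_t$. For every method that outputs $L$ labelings, and all large $n$, some instance satisfies (A1)–(A4) with budgets $J'_t$ and $d$ proportional to $n$, yet the list contains a labeling of error at most $\varepsilon_0$ with probability at most $L/L^*+o(1)$. One may take $J'_t=J_t$ if each $J_t$ avoids a certain countable set.*

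Part (a) rests on a structure theorem.

**Theorem 2.** *A system with $I(M_t)\le J_t$ for all $t$ has at most $L^*$ explanations. If $k\ge3$, they are jointly independent under $\pi$. If $k=2$, there are a finite reflection group $\Gamma$ with $\kappa(\Gamma,\lambda_t)\le J_t$ for all $t$, and a map $u$ from $\Xi$ to the space on which $\Gamma$ acts, such that every explanation records on which side of some mirror $u(x)$ lies.*

These results have three implications.

First, they show which part of the bias is unavoidable. When $L^*=1$, incompleteness causes no lasting error. When $L^*\ge2$, no single output is reliable in the setting of part (b), even on dense graphs. The degree ratio and eigengap that govern the bound of [1] do not appear in (2).

Second, the views can contribute in different ways. Connectivity is needed only after pooling. For $k\ge3$, the list size is set by the view with the smallest ratio $J_t/I_k(\lambda_t)$, even if that view misses most alters.

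Third, two circles are exponentially more ambiguous than three. For $T=1$ and fixed $\lambda$, as $J\to\infty$,

$$L^*=\Theta(J)\quad(k\ge3),\qquad L^*=\Theta(e^J)\quad(k=2).$$

The cycle in Section 3.1 gives the lower estimate for $k=2$. For the upper estimate, truncated geometric laws have bounded entropy. So for all $m\ge2$ we have $h_\lambda(m)\ge\log m-O(1)$ and $h_\lambda(m)\ge h_0>0$. Put $h_i=h_\lambda(m_i)$. Since $\sum_ih_i\le J$,
$$R(\Gamma)\le O(1)\sum_ie^{h_i}\le O(1)\,J\max_{h_0\le h\le J}\frac{e^h}{h}=O(e^J).$$
This also shows that the maximum in (2) is finite.

### 4.3 Proof of Theorem 2

**Notations.** Let $y_1,\dots,y_L$ be distinct explanations, with associated variables $\xi_1,\dots,\xi_L$. It suffices to prove the claims for every such finite family. Put $W=\sum_tW_t$, and let $A$ be the operator on $L^2(\pi)$ with kernel $W/(1+W)$. The kernel is bounded and symmetric, so each eigenspace $E_\mu$ with $\mu\ne0$ has finite dimension. In $\mathbb R^k$, write $\bar e_c=e_c-\mathbf 1/k$.

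**Proof Sketch.** By the Perron–Frobenius theorem, swapping two circles acts as a Euclidean reflection on one eigenspace of $A$. For $k\ge3$, reflections from different explanations must have orthogonal normals. For $k=2$, they generate a finite group. In both cases the chain rule gives the information cost.

**Step 1: attach reflections to an explanation.** Fix an explanation $(\xi,y)$, and put $a=\sum_ta_t$ and $b=\sum_tb_t$. The kernel of $A$ is

$$\frac b{1+b}+G\,\mathbf 1\{y=y'\},\qquad G=\frac a{1+a}-\frac b{1+b}.$$

By (E2), $G\ge0$, and $G>0$ wherever $a>0$. Thus $G$ is nonzero, and by (E3) it does not vanish across any nontrivial cut of the values of $\xi$. The Perron–Frobenius theorem for integral operators [15, Section XIII.12] states that a bounded symmetric kernel with these properties has a positive, simple largest eigenvalue, with an almost everywhere positive eigenfunction. Denote them by $k\mu$ and $g$, with $\|g\|=1$. We call $\mu$ the *level* of $y$.

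The range of $A$ lies in $L^2(\xi,y)=L^2(\xi)\otimes\mathbb R^k$. On this space $A$ commutes with permutations of the labels. On $L^2(\xi)\otimes\mathbf 1^\perp$ it acts as $(G/k)\otimes\mathrm{id}$. Therefore

$$E_{\mu'}\subseteq L^2(\xi)\ \text{ for }\mu'>\mu,\qquad E_\mu=(E_\mu\cap L^2(\xi))\oplus V_y,\tag{3}$$

where $V_y=\{\sqrt k\,g(\xi)v_y:v\in\mathbf 1^\perp\}$. This parametrization identifies $V_y$ isometrically with $\mathbf 1^\perp\subset\mathbb R^k$.

Let $E$ be the sum of the eigenspaces at the levels of $y_1,\dots,y_L$. Define the spectral embedding $u:\Xi\to E$ by $\langle u(x),f\rangle=f(x)$ for $f\in E$, and let $u_\mu$ be its component in $E_\mu$. For each $y$ in our family,

$$\mathrm{proj}_{V_y}u(x)=\sqrt k\,g(\xi(x))\,\bar e_{y(x)}.\tag{4}$$

So the direction of this projection determines $y$.

The embedding is a function of $(\xi,y)$. Permuting the labels transforms it by an orthogonal map that preserves each eigenspace and the law of $u$. By (3), swapping labels $c$ and $c'$ acts trivially above level $\mu$. On $E_\mu$ it acts as the reflection with normal $(e_c-e_{c'})/\sqrt2\in V_y$.

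**Step 2: prove orthogonality for $k\ge3$.** Let $y,z$ be distinct explanations of the same level $\mu$. We claim that $V_y\perp V_z$.

Let $\alpha\in V_y$ be one of the normals just described, and let $v=\mathrm{proj}_{V_z}\alpha\in\mathbf 1^\perp$. Suppose $v\ne0$. We show that $\alpha\in V_z$.

Fix the value of the variable $\xi$ associated with $z$. The $k$ possible values of $u_\mu$ are then $u^c=f+\rho\bar e_c$, with $f\perp V_z$ and $\rho>0$. Put

$$t_c=\langle\alpha,u^c\rangle=\langle\alpha,f\rangle+\rho v_c.$$

The reflection $s_\alpha$ preserves the law of $u_\mu$. By (4), for almost every $\xi$ and every $c$, the projection of $s_\alpha u^c$ on $V_z$ is therefore $\rho'\bar e_{c'}$ for some $c'$ and some $\rho'>0$. This means

$$2t_cv=\rho\bar e_c-\rho'\bar e_{c'}.\tag{5}$$

If $t_c\ne0$, there are two possibilities. Either $c'=c$, and $v$ is a multiple of $\bar e_c$. Or $c'\ne c$, and $v$ takes exactly three values, with its two extremes attained only at $c$ and $c'$. In the latter case,

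$$2t_c(v_c-v_j)=\rho\qquad\text{for }j\notin\{c,c'\}.\tag{6}$$

Suppose first that $v$ is a multiple of some $\bar e_c$. Since $k\ge3$, neither possibility can hold at an index $j\ne c$. Thus $t_j=0$ for $j\neq c$, and $t_c=\rho(v_c-v_j)$ has a sign that does not depend on $\xi$. But $\langle\alpha,u\rangle$ takes both signs, by (4) for $y$. This is a contradiction.

The $t_c$ are not all equal, so one of them is nonzero. Hence $v$ has the three-valued form. At a non-extreme index $j$ we must have $t_j=0$. At either extreme index $c$ we then have $t_c=\rho(v_c-v_j)\neq0$, and (6) gives $(v_c-v_j)^2=1/2$. Thus $v=\pm(e_c-e_{c'})/\sqrt2$ has norm one, and $\alpha=v\in V_z$.

Each normal of $y$ therefore lies in $V_z$ or is orthogonal to it. Two non-orthogonal normals must be of the same kind, and the vectors $e_c-e_{c'}$ are connected under non-orthogonality. So $V_y=V_z$ or $V_y\perp V_z$. In the first case, (4) shows that $y$ and $z$ define the same partition. This proves the claim.

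**Step 3: count the explanations for $k\ge3$.** Order them by nonincreasing level. By (3) and Step 2, $V_{y_j}\subseteq L^2(\xi_l)$ for $j<l$. By (4), the labels $y_1,\dots,y_{l-1}$ are then functions of $\xi_l$. Joint independence follows from (E1).

Draw $(x,x')$ from $M_t$. Its marginal density is a function of $\xi_l$, so $y_l(x')$ is uniform and independent of $y_{<l}(x')$. By (E2), $y_l(x')=y_l(x)$ with probability at least $\lambda_t/(\lambda_t+k-1)$. The chain rule and Fano's inequality give

$$J_t\ge\sum_lI\big(x;y_l(x')\mid y_{<l}(x')\big)\ge\sum_l\big[\log k-H(y_l(x')\mid y_l(x))\big]\ge L\,I_k(\lambda_t).$$

Hence $L\le L^*$.

**Step 4: construct a root system for $k=2$.** Let $P_t$ be the law of $(u,u')=(u(x),u(x'))$ under $M_t$. Call a unit vector $\alpha\in E_\mu\subseteq E$ a *root* if some orthogonal map $O$ of $E$ satisfies the following for all $t$.

- **(R1)** $O$ preserves each eigenspace, is the identity above level $\mu$, and equals $s_\alpha$ on $E_\mu$.
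- **(R2)** $P_t$ is invariant under $O\times O$, and $\langle\alpha,u\rangle\ne0$ almost surely.
- **(R3)** $P_t(B)\ge\lambda_tP_t((\mathrm{id}\times O)B)$ for every Borel set $B\subseteq\{\langle\alpha,u\rangle\langle\alpha,u'\rangle>0\}$.

By Step 1, each $y_l$ is the sign of $\langle\alpha,u\rangle$ for a root $\alpha$, with $O$ induced by swapping the labels. For (R3), note that swapping the label of $x'$ replaces the density $a_t$ by $b_t$.

If $(\alpha,O)$ and $(\alpha',O')$ satisfy (R1)–(R3), so does $(O'\alpha,O'OO'^{-1})$. Hence the set $\Phi_\mu$ of roots at level $\mu$ is closed under its own reflections.

**Step 5: show that $\Phi_\mu$ is finite.** Take two of its mirrors at angle $\theta\in(0,\pi/2]$, and put $m=\lfloor\pi/\theta\rfloor$. Work under $P_1$, and project $u,u'$ on the plane spanned by the two roots.

Every line at a multiple of $\theta$ from the first mirror is again the trace of a mirror. The sectors between successive multiples are reflections of one another. They therefore have equal marginal probability, which is at most $1/m$.

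Given $u$, number successive sectors $C_0,C_1,\dots$ with $u\in C_0$. For $1\le j\le m$, the line between $C_{j-1}$ and $C_j$ leaves $C_0$ and $C_{j-1}$ on the same side. By (R3),

$$P_1(u'\in C_j\mid u)\le\lambda_1^{-j}\,P_1(u'\in C_0\mid u).$$

Up to a null set, the sectors $C_0,\dots,C_m$ cover a half-plane that contains $u$ and is bounded by a mirror. By (R3), this half-plane has conditional probability at least $1/2$. Thus $P_1(u'\in C_0\mid u)\ge c_1:=(1-1/\lambda_1)/2$.

The event that the two projections make an angle less than $\theta$ thus has probability at least $c_1$ under $P_1$. Under the product of the marginals, its probability is at most $3/m$. Data processing gives

$$J_1\ge c_1\log(m/3)-\log2.$$

So the angles between distinct mirrors are bounded away from zero. Since $E_\mu$ has finite dimension, $\Phi_\mu$ is finite.

**Step 6: bound the cost of the group.** Let $\Gamma_\mu$ be the reflection group of $\Phi_\mu$, and let $\Gamma=\prod_\mu\Gamma_\mu$ act on $E$ factor by factor. Distinct explanations have distinct mirrors, so $L\le R(\Gamma)$.

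Work under $P_t$. Let $C'_\mu$ be the chamber containing $u'_\mu$, and let $u'_{>\mu}$ collect the components above level $\mu$. By (R1), (R2) and (F1), $C'_\mu$ is uniform given $u'_{>\mu}$.

Now condition on $u$ as well, and use the chamber of $u_\mu$ as the base chamber. By (R1), (R3) and (F2), the conditional law of $C'_\mu$ satisfies the hypothesis of Lemma 1. Therefore

$$J_t\ge\sum_\mu I(u;u'_\mu\mid u'_{>\mu})\ge\sum_\mu I(u;C'_\mu\mid u'_{>\mu})\ge\sum_\mu\kappa(\Gamma_\mu,\lambda_t)=\kappa(\Gamma,\lambda_t).$$

Thus $L\le R(\Gamma)\le L^*$. ∎

### 4.4 From Systems to Observed Graphs

An observed graph satisfies (E1)–(E3) only approximately, so we need a stable form of Theorem 2.

**Notations.** For two finite systems with labelings $y$ and $y'$, define the distance

$$D=\inf_Q\Big[Q(y\ne y')+\max_t\big\|(W_t-W'_t)\,Q\otimes Q\big\|_\square\Big],$$

where $Q$ ranges over couplings of their base measures. Gluing couplings gives the triangle inequality.

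For a partition $\mathcal P$ of a finite system, let $M_{\mathcal P}$ be obtained by averaging the density of $M$ over each product of two cells. The *quotient* is the system whose points are the cells.

**Lemma 2.**

*(i) If $\mathcal P'$ refines $\mathcal P$, and $S,S'$ are unions of cells of $\mathcal P'$, then*
$$\mathrm{KL}(M_{\mathcal P'}\|\pi\otimes\pi)-\mathrm{KL}(M_{\mathcal P}\|\pi\otimes\pi)\ge2\,|(M-M_{\mathcal P})(S\times S')|^2.$$

*(ii) In a model, every partition of $\mathcal X$ has a refinement $\mathcal Q$ such that averaging over the cells $B\times\{c\}$, with $B\in\mathcal Q$, changes each $M_t$ by at most $\eta$ in cut norm. The size of $\mathcal Q$ is bounded in terms of $\eta$ and the initial size. The quotient is again a model.*

*(iii) If two systems on the same labeled finite set satisfy $\|M_t-M'_t\|_\square\le\eta$ for all $t$, then $D\le(4T+2)\eta$.*

*Proof.* In (i), the left side equals $\mathrm{KL}(M_{\mathcal P'}\|M_{\mathcal P})$, so Pinsker's inequality applies.

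For (ii), whenever sets $S,S'$ violate the bound, refine by their $2k$ sections in $\mathcal X$. By (i), this happens $O(\eta^{-2})$ times, because

$$\mathrm{KL}(M_t\|\pi\otimes\pi)\le I(M_t)+2\log T.\tag{7}$$

Passing to the quotient preserves (E1)–(E3) and does not increase mutual information.

For (iii), the base measures can be coupled to agree with probability at least $1-\eta$. Given a test function $f(x,x')$ on the coupled space, replace it by $f(x,x)$ in the first system and by $f(x',x')$ in the second. Doing this to both test functions changes each integral by at most $2T\eta$. The resulting integrals differ by at most $\eta$, and the labels differ with probability at most $\eta$. ∎

**Lemma 3 (stability).** *For every $\beta>0$ there is $\delta>0$ with the following property. If a finite system has $L^*+1$ labelings, each of which puts it within distance $\delta$ of a model, then two of them are within error $\beta$ of each other.*

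*Proof.* Otherwise, take counterexamples with $\delta\to0$. In each, glue the $L^*+1$ couplings together. We obtain one probability space carrying models $(\xi_l,y_l)$ whose densities $W^l_t$ differ by $o(1)$ in cut norm. Their labelings have pairwise error at least $\beta-o(1)$.

By Lemma 2(ii), the values of each $\xi_l$ have nested partitions such that averaging at stage $r$ changes its densities by at most $1/r$ in cut norm. The $r$th partition has at most $n_r$ cells, where $n_r$ does not depend on the counterexample. Encode $\xi_l$ by the sequence of its cells, which is a point of the compact space $\mathcal C=\prod_r[n_r]$.

Pass to a subsequence along which the joint law of all codes and labels converges on cylinder sets. Call the limit $\pi$, a measure on $\Xi=(\mathcal C\times[k])^{L^*+1}$. We may also assume that each link measure $M^l_t$, pushed to $(\mathcal C\times[k])^2$, converges on cylinder sets.

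By lower semicontinuity, the limit of $M^l_t$ has mutual information at most $J_t$. Its marginal is at most $T$ times the $l$th marginal of $\pi$. It therefore has a density, again denoted $W^l_t$. Conditions (E1)–(E3) and the condition on the average marginal are closed conditions on the masses of cylinder sets. They pass to the limit and extend to Borel sets by approximation.

Let $W^l_{t,r}$ be the average of $W^l_t$ at stage $r$. For cylinder sets $S,S'\subseteq\Xi$, its integral over $S\times S'$ is the finite sum

$$\sum_{B,B'}M^l_t(B\times B')\,\pi(S\mid B)\,\pi(S'\mid B')$$

over the cells of that stage. The corresponding sums in the counterexamples converge to it. Cells of limiting mass zero contribute nothing, because $M^l_t(B\times B')\le T\min(\pi(B),\pi(B'))$. Hence, in the limit,

$$\Big|\int_{S\times S'}(W^l_{t,r}-W^{l'}_{t,r})\,d(\pi\otimes\pi)\Big|\le\frac2r.$$

By martingale convergence, $W^l_{t,r}\to W^l_t$ in $L^1$. So $W^l_t=W^{l'}_t$ almost everywhere for all $l,l'$. We have found one system, within the information budgets, with $L^*+1$ explanations at pairwise error at least $\beta$. This contradicts Theorem 2. ∎

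Let $\tilde M_t$ be $\tilde K^{(t)}$ normalized to total mass one, and let $\tilde\pi$ be the marginal of their average. For the analysis only, place alter $i$ at the point $(i,z_i)$ of $[n]\times[k]$.

**Lemma 4 (sampling).** *Fix $\eta>0$. With probability tending to one as $d\to\infty$, uniformly over instances satisfying (A1)–(A4), there is a system $(M^\circ_t)$ on $[n]\times[k]$ such that:*

- *it is obtained from a model by splitting points, keeping their labels and the densities;*
- *$\|\tilde M_t-M^\circ_t\|_\square\le\eta$ for all $t$;*
- *its base measure $\pi^\circ$ is within $\eta$ in total variation of the measure with mass $\pi_i$ at $(i,z_i)$.*

*Proof.* Take a small $\eta'>0$. Given $z$, a sum of entries of $\tilde K^{(t)}$ over $S\times S'$ has variance at most $2kN_t$. By Bernstein's inequality and a union bound,

$$\|\tilde K^{(t)}-\mathbb E[\tilde K^{(t)}\mid z]\|_\square\le\eta'N_t\quad\text{for all }t,\tag{8}$$

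except with probability at most $2T\,4^ne^{-c\eta'^2dn}$.

The matrix $\mathbb E[\tilde K^{(t)}\mid z]/N_t$ is the restriction of $k^2M_t$ to the points $(i,z_i)$. Choose $\mathcal Q$ by Lemma 2(ii) with accuracy $\eta'$. Replacing $M_t$ by its average over the cells changes this restriction by at most $k^2\eta'$ in cut norm.

For $B\in\mathcal Q$, put $p_{B,c}=\sum_{i\in B}\pi_i\mathbf 1\{z_i=c\}$. By (A4), $\pi_i\le1/d$. So $p_{B,c}$ has mean $\pi(B)/k$ and variance at most $\pi(B)/(kd)$. Thus

$$\Delta:=\sum_{B,c}|p_{B,c}-\pi(B)/k|\quad\text{satisfies}\quad\mathbb E\Delta\le\sqrt{k|\mathcal Q|/d}.$$

Define $M^\circ_t$ from the quotient model by splitting each point $(B,c)$ among the points $(i,z_i)$ in $B\times\{c\}$, in proportion to $\pi_i$. If $p_{B,c}=0$, use any point of $B\times\{c\}$. Then $\pi^\circ$ is within $\Delta$ of the required measure.

On each pair of cells, the averaged restriction equals $M^\circ_t$ multiplied by $r_{B,c}\,r_{B',c'}$, where $r_{B,c}=kp_{B,c}/\pi(B)\in[0,k]$. The two measures therefore differ by at most $(k+1)T\Delta$ in $\ell_1$. So $\tilde K^{(t)}/N_t$ is within $(k^2+1)\eta'+(k+1)T\Delta$ of the probability measure $M^\circ_t$ in cut norm. Normalizing at most doubles this error. Choose $\eta'$ small and then let $d\to\infty$. ∎

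### 4.5 List Clustering and the Proof of Theorem 1

Alon and Naor [16] give a deterministic polynomial-time routine that, for any matrix $X$, finds $S,S'$ with $|X(S\times S')|\ge c_2\|X\|_\square$. Here $c_2>0$ is an absolute constant. Let $\delta$ come from Lemma 3 with $\beta=\varepsilon/2$, let $\delta'>0$ be small, and set

$$r_0=\Big\lceil(2c_2^2\delta'^2)^{-1}\sum_t(J_t+1+2\log T)\Big\rceil.$$

> **Algorithm 1: Multi-View List Clustering**
>
> **Input:** the normalized views $\tilde M_1,\dots,\tilde M_T$.
>
> **Initialize:** $\mathcal P=\{[n]\}$.
>
> 1. Run the Alon–Naor routine on each $\tilde M_t-(\tilde M_t)_{\mathcal P}$. If it finds a discrepancy above $c_2\delta'$, refine $\mathcal P$ by that pair of sets and repeat. Return the empty list if more than $r_0$ refinements occur.
> 2. Examine every labeling $y:\mathcal P\to[k]$ of the quotient. Accept it if its distance to the class of models is at most $\delta/2$. Reject it if the distance is at least $\delta$. Either decision is allowed in between.
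>
> **Output:** a maximal set of accepted labelings with pairwise error above $\varepsilon/2$ under $\tilde\pi$.

The quotient has boundedly many points. By Lemma 2(iii), rounding its link measures to a fixed fine grid changes distances by less than $\delta/4$. Step 2 can thus use a finite table that depends only on the fixed parameters. So the algorithm runs in polynomial time.

**Proof of Theorem 1(a).** By Lemma 3, the output has at most $L^*$ members. Work on the event of Lemma 4, with $\eta$ small after $\delta'$ has been chosen.

**Step 1: the loop terminates.** Consider a partition with at most $4^{r_0+1}$ cells. The quotient of $\tilde M_t$ is entrywise within $\eta$ of the quotient of $M^\circ_t$, whose mutual information is at most $J_t$. For small $\eta$, uniform continuity bounds the mutual information of the former by $J_t+1$. By (7),

$$\sum_t\mathrm{KL}\big((\tilde M_t)_{\mathcal P}\,\|\,\tilde\pi\otimes\tilde\pi\big)\le\sum_t(J_t+1+2\log T).$$

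By Lemma 2(i), each refinement raises the left side by more than $2c_2^2\delta'^2$. So the loop ends within $r_0$ refinements, with $\|\tilde M_t-(\tilde M_t)_{\mathcal P}\|_\square\le\delta'$ for all $t$.

**Step 2: the circles are almost unions of cells.** Let $Z_c=[n]\times\{c\}$, let $\lambda=\min_t\lambda_t$, and put $c_3=(\lambda-1)/(\lambda+k-1)$. By (E2), every $x\in Z_c$ satisfies

$$\bar M^\circ(\{x\}\times Z_c)-\bar M^\circ(\{x\}\times Z_{c'})\ge c_3\,\pi^\circ(x)\qquad\text{for }c'\ne c.\tag{9}$$

Let $F=T^{-1}\sum_t(\tilde M_t)_{\mathcal P}$. The quantity $F(\{x\}\times Z_c)$ is $\tilde\pi(x)$ times a function of $c$ and the cell of $x$. We may therefore choose a maximizing label $y(x)$ that is constant on cells.

For each $c$, we have $\sum_x|(F-\bar M^\circ)(\{x\}\times Z_c)|\le2(\delta'+\eta)$. By (9), the points that $y$ mislabels have $\pi^\circ$-mass at most $2k(\delta'+\eta)/c_3$.

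**Step 3: a good labeling is returned.** The system $(M^\circ_t)$ is at distance zero from a model. By Lemma 2(iii) and the preceding steps, the quotient labeled by $y$ is within $O(\delta'+\eta)$ of that model. For small $\delta'$ and $\eta$, it is accepted.

By maximality, some output labeling is within $\varepsilon/2$ of $y$ under $\tilde\pi$. By Lemma 4, $\tilde\pi$ and $(\pi_i)$ differ by at most $2\eta$ in total variation. That output thus has error at most $\varepsilon/2+O(\delta'+\eta)\le\varepsilon$. Finally, choose $d_0$ so that the event of Lemma 4 has probability at least $1-\varepsilon$. ∎

**Proof of Theorem 1(b).** For $k\ge3$, let $\Xi=[k]^{L^*}$ with the Hamming distance. Let $y_l$ be the $l$th coordinate, and let $\xi_l$ collect the others.

For $k=2$, let $\Xi$ be the set of chambers of a group $\Gamma$ attaining (2). The distance between chambers is the number of mirrors separating them. For the $l$th reflection $r$, let $y_l(x)$ be the side of its mirror containing $x$, and let $\xi_l(x)=\{x,rx\}$.

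In both cases, take $W_t\propto\lambda_t^{-\mathrm{dist}}$ with the uniform base measure. Each $(\xi_l,y_l)$ satisfies (E1) and (E2). For $k=2$ this follows from (F2): if $x,x'$ lie on the same side of the mirror of $r$, then $\mathrm{dist}(x,rx')\ge\mathrm{dist}(x,x')+1$. The mutual information of view $t$ is $L^*I_k(\lambda_t)$ or $\kappa(\Gamma,\lambda_t)$, respectively. It is at most $J_t$, and the inequality is strict unless $J_t$ is one of countably many values.

Draw $x_1,\dots,x_n$ independently and uniformly from $\Xi$. In view $t$, link each pair independently with probability $\lambda_t^{-\mathrm{dist}(x_i,x_j)}$. For any $l$, conditioning on all the $\xi_l(x_i)$ gives an instance whose circles are $z_i=y_l(x_i)$.

Its off-diagonal means are bounded below by a positive constant. Hence it satisfies (A2) for some $\gamma_0>0$ and (A4) with $d$ proportional to $n$, and every $\pi_i$ is at least a constant times $1/n$. By the law of large numbers, its mutual informations converge in probability to those of the system. So it meets the stated budgets with probability $1-o(1)$.

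With probability $1-o(1)$, the $L^*$ labelings $(y_l(x_i))_{i\le n}$ differ pairwise on a fixed positive fraction of the alters, under every relabeling. For small $\varepsilon_0$, one output labeling can then have error at most $\varepsilon_0$ for at most one value of $l$.

The observed graphs do not depend on $l$. Averaged over $l$, a list of $L$ labelings therefore succeeds with probability at most $L/L^*+o(1)$. Hence some admissible instance has success probability at most $L/L^*+o(1)$. ∎

## 5 Related Work

### 5.1 Social Circles and Multi-View Clustering

Circle detection in ego-nets was formulated in [2]. The question studied here comes from [1], which adapts co-trained spectral clustering [3] to incomplete views. Recovery guarantees are known for multi-view block models [4], and sharp spectral thresholds for multi-view spiked matrices [5]. Those models have a few parameters per view, and they address signals that are weak relative to the noise. Our parameters vary from pair to pair, and the ambiguity persists without noise.

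### 5.2 Clustering on Incomplete and Inhomogeneous Graphs

Convex methods recover clusters when entries are missing at random [6, 7]. Degree correction [8] handles an unknown multiplicative factor of rank one. Semirandom and inhomogeneous block models [9, 10] let the rates depend on the labels more freely than we do. However, they keep all rates inside clusters above all rates between clusters, a condition that uneven observation destroys.

Closest to our model is the random planting of a coloring in an adversarial host graph, introduced by David and Feige [11] for spectral expanders. Buhai, Hua, Steurer and Vári-Kakas [12] treat one-sided expanders and hosts with few significant eigenvalues, by enumerating an eigenspace that nearly contains the class indicators. Random planting acts on every host edge in the same way. Under (A1) the effect varies from pair to pair, so the indicators need not be approximate eigenvectors. This variation is what allows explanations that are not independent, as in the cycle of Section 3.1. We know of no earlier classification or optimal list size in this setting.

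### 5.3 Techniques

Counting independent labelings by the chain rule follows the entropic proof of Chang's inequality [17]. Lemma 2(i)–(ii) is weak regularity [18] with an entropy potential, as in [19]. Lemma 3 adapts the compactness argument for graph limits [20, 21]. Markov chains like the one in Lemma 1 are studied in [22].

Monotonicity under a given reflection group is classical [23], as are characterizations of Coxeter groups by separating walls [24]. The new steps here are to derive the group from competing explanations of the data, to prove independence for $k\ge3$, and to compute the exact information cost.

## 6 Discussions

### 6.1 The Role of the Assumptions

Some connectivity is necessary, since labels on disconnected parts can be permuted separately. Some bound such as (A3) is needed for a bounded list, as the examples in Section 3.1 show.

Independence of the entries is used only to prove (8). Theorem 1(a) therefore also covers views with dependent entries, provided they have the stated conditional means and satisfy this concentration bound.

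### 6.2 Limitations

The circles are disjoint and equally likely, and the rates are fixed before the circles are drawn. Equal probabilities are used in an essential way, because they make label swaps preserve the measure.

The budgets $J_t$ are fixed as the degrees grow. Lemma 3 is proved by compactness, so we obtain no explicit value of $d_0$ or of the constants in Algorithm 1. The algorithm shows that the optimal list size is attainable in polynomial time. We do not propose it as a practical method.

## 7 Conclusion

For equally likely circles, a well-connected pooled graph and large average degrees, we determined how many candidate clusterings are needed when views of bounded information satisfy the cluster assumption with unknown pairwise rates. With three or more circles, competing explanations are independent, and their number is linear in the information budget. With two circles, they come from finite reflection groups, and their number can be exponential in it.
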